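\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\title{Internal Regret in Locally Observable Games\\ Is Nearly Independent of the Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm with $O(m\sqrt{T}\log^2 N)$ internal regret for every non-degenerate, locally observable partial monitoring game with $N$ actions, at most $m$ signals per action, and losses in $[0,1]$. The guarantee holds against adaptive opponents, has a high-probability form, and involves no other property of the game. The earlier bound of Foster and Rakhlin \cite{FR12} is linear in $N$, and it extends beyond neighboring actions only at the price of a game-dependent factor that can be arbitrarily large. A lower bound shows that the worst-case minimax internal regret is $\min\{m\sqrt T,T/N\}$, up to a factor $O(\log^2N)$, for all $T\ge N$ and $m\ge3$.
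\end{abstract}

\section{Introduction}

Suppose that on each of $T$ rounds we pick a row of a known loss matrix $L\in[0,1]^{N\times M}$ while an opponent picks a column. We are shown only the corresponding entry of a second known matrix $H$, which has at most $m$ different symbols in each row. At the end we ask whether there are two actions $i$ and $j$ such that we would have done much better by playing $j$ every time we played $i$. The largest such gain is our internal regret. This paper is about how it depends on the number of actions.

The dependence on $T$ is understood. Cesa-Bianchi, Lugosi, and Stoltz \cite{CLS06} asked which games allow a $\sqrt T$ rate, and Bart\'ok, P\'al, and Szepesv\'ari \cite{BPS11} identified \emph{local observability} as the answer for i.i.d.\ opponents. Foster and Rakhlin \cite{FR12} treated arbitrary opponents. Their main theorem bounds the expected gain from replacing an action by a \emph{neighboring} action by
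\begin{equation}\label{eq:FR}
4N\bar v\sqrt{6T\log N},
\end{equation}
where $\bar v\le m$ measures the size of the estimators of loss differences. Passing from neighbors to arbitrary pairs costs a further factor, which depends on the game and is unbounded even for fixed $N$ and $M$; see \cite{BFPRS14,LS19a} and Section~\ref{sec:geometry}.

Later work has concentrated on external regret. Lattimore and Szepesv\'ari \cite{LS19a} corrected the localization argument and extended the algorithm of \cite{FR12} to degenerate games and to high-probability bounds, still with the game-dependent factor. They then removed that factor and obtained external regret $O(mN^{3/2}\sqrt{T\log N})$ for non-degenerate games \cite{LS19b,LS20}. The scaling $mN^{3/2}$ appears again in recent work on contextual games \cite{BQJZ26}. All of these bounds are at least linear in $N$. For external regret some polynomial dependence is necessary, since bandit games already force $\Omega(\sqrt{NT})$ \cite{ACFS02}.

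We show that internal regret needs no polynomial dependence on $N$. In every non-degenerate locally observable game, with probability at least $1-\delta$, our algorithm has internal regret
\[
O\Big(m(\log N)^{3/2}\sqrt{T\log(N/\delta)}\Big)
\]
over all pairs of actions. Only the logarithmic factors can be improved. For neighboring pairs, a much easier argument replaces \eqref{eq:FR} by $20\bar v\sqrt{T\log(2N^2/\delta)}$.

The proof has two parts. The first concerns a single round. We forecast the opponent's mixed strategy and play each action with probability inversely related to its forecast suboptimality. We prove that an action can then contribute much regret only if the signals contradict the forecast. The difficulty is that two distant actions must be compared through many neighboring pairs, and errors add up along the way. We control them with a random walk on the neighborhood graph along which the whole loss vector is a bounded supermartingale. Such a walk makes few large jumps, and small jumps can be measured accurately. The second part turns the one-round inequality into an algorithm by minimax duality. Here we follow the ideas of exploration by optimization \cite{LS20} and its high-probability version \cite{FRSS22}. The first part is the main contribution.

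\section{Notation and definitions}

Let $\ell_i\in[0,1]^M$ be the $i$th row of $L$, where $N\ge2$. We call the columns \emph{outcomes}. If the $i$th row of $H$ contains $m_i\le m$ symbols, the signal matrix $S_i\in\{0,1\}^{m_i\times M}$ has a one in position $(\sigma,x)$ exactly when $H_{i,x}$ is the $\sigma$th of them. Thus $S_i\nu$ is the law of the signal of action $i$ when the outcome is drawn from $\nu\in\Delta_M$.

The \emph{gap} of action $i$ under $\nu$ is $y_i(\nu)=\ell_i\cdot\nu-\min_k\ell_k\cdot\nu$, and its \emph{cell} is $C_i=\{\nu\in\Delta_M:y_i(\nu)=0\}$. As in \cite{FR12}, all games are assumed \emph{non-degenerate}: the rows $\ell_i$ are distinct and every cell has dimension $M-1$. Two actions are \emph{neighbors} if their cells meet in dimension $M-2$. This relation defines a graph $\G$ on $[N]=\{1,\dots,N\}$.

\begin{definition}[\cite{BPS11}]
A game is \emph{locally observable} if for all neighbors $i,j$ there are vectors $v,v'$ with $\ell_i-\ell_j=S_i^\tr v-S_j^\tr v'$.
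\end{definition}

We assume this condition throughout. Let $\bar v$ be the least number such that all these vectors can be chosen with entries in $[-\bar v,\bar v]$.

On round $t$ the player draws an action $I_t$ and the opponent chooses an outcome $x_t$. The outcome may depend on the whole past, but not on the current draw. Put
\[
R_T(i,j)=\sum_{t=1}^T\ind{I_t=i}\,(L_{i,x_t}-L_{j,x_t}).
\]
The \emph{internal regret} is the maximum of $R_T(i,j)$ over all pairs, and the \emph{local internal regret} is the maximum over pairs of neighbors.

\paragraph{Notation} Inequalities and absolute values of vectors are coordinatewise. The standard basis vectors are $\be_x$, and logarithms are natural. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\section{Internal Regret Beyond the Neighborhood}\label{sec:geometry}

Local internal regret can be far smaller than internal regret, contrary to Lemma~3.1 in the arXiv version of \cite{FR12}. For $0<\epsilon<1/2$, take $\ell_1=(0,1)$, $\ell_2=(\epsilon,1-2\epsilon)$ and $\ell_3=(1,0)$. The only neighbor of action 1 is action 2. Playing action 1 against the second outcome gives regret $2\epsilon$ to action 2 and regret $1$ to action 3. We therefore compare distant actions directly.

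We need two facts about $\G$. Versions of both are known \cite{BFPRS14,LS19b}.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] For all actions $c,j$ there are numbers $\mu_{c'}\ge0$, indexed by the neighbors $c'$ of $c$, such that $\sum_{c'}\mu_{c'}(\ell_{c'}-\ell_c)\le\ell_j-\ell_c$.
\item[(b)] For all $\nu\in\Delta_M$ and all actions $i,j$, there is a simple path from $i$ to $j$ in $\G$ whose vertices $c$ satisfy $y_c(\nu)\le\max\{y_i(\nu),y_j(\nu)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cone $\{q\in\reals^M:q\ge0,\ (\ell_k-\ell_c)\cdot q\ge0\text{ for all }k\ne c\}$ has full dimension, so it is described by its facet-defining inequalities. If the inequality of $k$ defines a facet, then $k$ is a neighbor of $c$. Since $(\ell_j-\ell_c)\cdot q\ge0$ on the cone, Farkas' lemma gives (a).

By (a), an action that is not a best response to $\nu$ has a neighbor with a strictly smaller gap. If the best response is unique, we can descend to it from both $i$ and $j$, and erasing loops gives (b). Such $\nu$ are dense in $\Delta_M$ and there are finitely many simple paths, so (b) holds for all $\nu$ by taking limits.
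\end{proof}

Given a forecast $\nu\in\Delta_M$ and $\gamma>0$, define $p\in\Delta_N$ by
\begin{equation}\label{eq:igw}
p_c=\frac1{\lambda+\gamma y_c(\nu)},
\end{equation}
where $\lambda\in[1,N]$ makes the entries sum to one. This is inverse gap weighting \cite{AL99,FR20}, which was applied to partial monitoring in \cite{BQJZ26}. We measure how visible a forecast error $u\in\reals^M$ is under $p$ by
\[
\En_p(u)=\sum_cp_c\|S_cu\|_1^2.
\]

\begin{definition}
A number $\Gamma>0$ is a \emph{comparison constant} for a set $\Phi\subseteq[N]^2$ if every $(i,j)\in\Phi$ satisfies $\|\ell_i-\ell_j\|_\infty\le4\Gamma$ and
\begin{equation}\label{eq:comp}
p_i\,(\ell_i-\ell_j)\cdot\nu'\le\frac2\gamma+\gamma\,\Gamma^2\,\En_p(\nu'-\nu)
\end{equation}
for all $\nu,\nu'\in\Delta_M$ and $\gamma>0$, with $p$ given by \eqref{eq:igw}.
\end{definition}

Inequality \eqref{eq:comp} has the form of a bound on the decision-estimation coefficient \cite{FKQR21}, but it is imposed on each action's share of the regret separately. Section~\ref{sec:method} converts it into regret of order $\Gamma\sqrt{T\log N}$. Estimating along a single path gives the following constants.

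\begin{lemma}\label{lem:easy}
The number $\bar v/2$ is a comparison constant for the pairs of neighbors, and $\max\{1/4,\bar v\sqrt N\}$ is a comparison constant for all pairs.
\end{lemma}
\begin{proof}
The bound on $\|\ell_i-\ell_j\|_\infty$ is clear in both cases. Let $u=\nu'-\nu$, $E=\En_p(u)$ and $\rho=p_i/p_j$. By \eqref{eq:igw}, $p_i(\ell_i-\ell_j)\cdot\nu=(1-\rho)/\gamma$. For neighbors, Cauchy--Schwarz gives
\[
p_i(\ell_i-\ell_j)\cdot u\le\bar vp_i(\|S_iu\|_1+\|S_ju\|_1)\le\bar vp_i\sqrt{(1/p_i+1/p_j)E}\le\bar v\sqrt{(1+\rho)E}.
\]
For a general pair, sum along the path of Lemma~\ref{lem:graph}(b). Its vertices satisfy $1/p_c\le1/p_i+1/p_j$, so the same calculation gives $2\bar v\sqrt{N(1+\rho)E}$. In both cases
\[
p_i(\ell_i-\ell_j)\cdot u\le2\Gamma\sqrt{(1+\rho)E}\le(1+\rho)/\gamma+\gamma\Gamma^2E.
\]
Adding $(1-\rho)/\gamma$ proves \eqref{eq:comp}.
\end{proof}

The rest of the section removes the factor $\sqrt N$.

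\begin{proposition}\label{prop:main}
There is an absolute constant $C$ such that $Cm(\log N)^{3/2}$ is a comparison constant for all pairs.
\end{proposition}

Fix $\nu,\nu',\gamma$ and the corresponding $p$. Until the end of the section we write
\[
u=\nu'-\nu,\qquad\nu_s=\nu+su,\qquad z_c=\ell_c\cdot u,\qquad D_c=m\|S_cu\|_1,\qquad E=\En_p(u).
\]
Note that $\sum_cp_cD_c^2=m^2E$.

\subsection{Comparing two neighbors}

A small loss difference has a small estimator. The next lemma says this in a form that tolerates exceptional outcomes. It refines the bound $\bar v=O(m)$ of \cite{LS19a}.

\begin{lemma}\label{lem:edge}
Let $c,c'$ be neighbors and $d=\ell_c-\ell_{c'}$. For every $\alpha\ge0$,
\[
|z_c-z_{c'}|\le\alpha(D_c+D_{c'})+\sum_x(|d(x)|-\alpha)^+|u(x)|.
\]
\end{lemma}
\begin{proof}
Write $d=S_c^\tr v-S_{c'}^\tr v'$, so that each $d(x)$ is an entry of $v$ minus an entry of $v'$. List the distinct entries of the two vectors as $\tau_1<\dots<\tau_k$, where $k\le2m$. Define $\psi$ on this list by $\psi(\tau_{r+1})-\psi(\tau_r)=\min\{\tau_{r+1}-\tau_r,\alpha\}$, and center it so that $|\psi|\le m\alpha$. Let $\tilde d=S_c^\tr\psi(v)-S_{c'}^\tr\psi(v')$. Then $|\tilde d\cdot u|\le\alpha(D_c+D_{c'})$. Moreover $\tilde d(x)$ lies between $0$ and $d(x)$, and $|\tilde d(x)|\ge\min\{|d(x)|,\alpha\}$. Hence $|d-\tilde d|\le(|d|-\alpha)^+$, and the claim follows.
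\end{proof}

With $\alpha=1$ we have $\tilde d=d$, so $\bar v\le m$ and $|z_c-z_{c'}|\le D_c+D_{c'}$. Let $o$ be a best response to $\nu$ and $c$ any action. Every vertex on the path from $c$ to $o$ given by Lemma~\ref{lem:graph}(b) has probability at least $p_c$. Therefore
\begin{equation}\label{eq:path}
|z_c-z_o|\le\frac2{p_c}\sum_{c'}p_{c'}D_{c'}\le\frac{2m\sqrt E}{p_c}.
\end{equation}
This suffices to compare the action $i$ in \eqref{eq:comp} with $o$. It does not suffice to compare $o$ with $j$, because $p_j$ may be much smaller than $p_i$.

\subsection{A random walk on the neighborhood graph}

We first bound the jumps of any Markov chain along which the loss vector is a supermartingale. Part (b) below is in the spirit of R.~M.~Foster's theorem on the sum of effective resistances (see \cite{Tet94}). Its bound does not depend on the number $M$ of coordinates.

\begin{lemma}\label{lem:chain}
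Let $(X_t)_{t\ge0}$ be a Markov chain on a finite set $[N]\cup\partial$, started at a fixed action. Suppose that the states in $\partial$ are absorbing and that absorption is certain from every state. Suppose that vectors $\ell_v\in[-4,5]^M$ are attached to the states $v\in\partial$, and that $\E[\ell_{X_{t+1}}\mid X_t=c]\le\ell_c$ for all $c\in[N]$. Let $\pi_c$ be the probability that $c$ is ever visited.
\begin{enumerate}
\item[(a)] For distinct $c,c'\in[N]$, the expected number $f_{(c,c')}$ of steps from $c$ to $c'$ satisfies
\[
f_{(c,c')}\|\ell_c-\ell_{c'}\|_\infty\le5\min\{\pi_c,\pi_{c'}\}.
\]
\item[(b)] Let $U\subseteq[N]$, and let $t_0<t_1<\cdots$ be the times at which $X_t\in U\cup\partial$. Then
\[
\E\sum_{r\ge0}\|\ell_{X_{t_{r+1}}}-\ell_{X_{t_r}}\|_\infty^2\le50\sum_{c\in U}\pi_c.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_c(v)$ be the probability of visiting $c$ from $v$, with $g_c(c)=1$. Stopping at $c$ or at absorption gives $\ell_v\ge g_c(v)\ell_c-4(1-g_c(v))$. Thus, in every coordinate,
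\begin{equation}\label{eq:hit}
\ell_c-\ell_v\le5(1-g_c(v)).
\end{equation}

For (a), a step from $c$ to $c'$ occurs at least once with probability at most $\min\{\pi_c,\pi_{c'}\}$. After each occurrence, the chance of another is at most $g_c(c')g_{c'}(c)$. By \eqref{eq:hit}, applied in both directions, this is at most $1-\|\ell_c-\ell_{c'}\|_\infty/5$. Summing the geometric series proves (a).

For (b), all $c\in U$ and $v\in U\cup\partial$ satisfy
\[
\|\ell_c-\ell_v\|_\infty^2\le25\sum_{k\in U}(g_k(c)-g_k(v))^2.
\]
If $v\in U$, this follows from \eqref{eq:hit} by keeping the terms $k=c$ and $k=v$. If $v\in\partial$, the left side is at most $25$ and the term $k=c$ equals one. Now fix $k\in U$. The sequence $\xi_r=g_k(X_{t_r})$ is a supermartingale in $[0,1]$ with $\E\xi_0\le\pi_k$. The function $\chi(\xi)=2\xi-\xi^2$ satisfies
\[
\chi(\xi_{r+1})-\chi(\xi_r)=2(1-\xi_r)(\xi_{r+1}-\xi_r)-(\xi_{r+1}-\xi_r)^2,
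\]
and the first term on the right has nonpositive mean. Hence $\E\sum_r(\xi_{r+1}-\xi_r)^2\le\E\chi(\xi_0)\le2\pi_k$. Summing over $k$ proves (b).
\end{proof}

We now compare best responses to two nearby points of the segment from $\nu$ to $\nu'$. These actions may be far apart in $\G$. Let $n=\lceil C_0\log^2N\rceil$, where $C_0$ is a large absolute constant, fixed in the next proof, for which $n\ge24$.

\begin{lemma}\label{lem:threshold}
Let $s\ge0$ and $h>0$ satisfy $s+h/n\le1$ and $h|u|\le\nu_s$. Let $a$ and $b$ be best responses to $\nu_s$ and $\nu_{s+h/n}$, and suppose that $W=z_a-z_b>0$. Let $\tau$ lie in the middle third of $[z_b,z_a]$, with $|z_c-\tau|\ge W/(24N)$ for all $c$. Then
\[
W\min\{p_a,p_b\}\le C\sum_cp_c\,\omega_c,\qquad\text{where }\ \omega_c=\frac{D_c^2}{\min\{|z_c-\tau|,NW\}}.
\]
\end{lemma}
\begin{proof}
We build a walk that is always pushed toward the level $\tau$. We show that its steps across this level have total length at least $W/4$ on average, and then bound that length in terms of the signals.

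\medskip\noindent\emph{Step 1: the walk.}
Let $j(c)=b$ if $z_c>\tau$, and $j(c)=a$ otherwise. Let $\mu_{cc'}$ be the coefficients of Lemma~\ref{lem:graph}(a) for $c$ and $j(c)$. For each $c$, add an absorbing state $c^\dagger$ with
\[
\ell_{c^\dagger}=5\ell_c-4\ell_{j(c)}\in[-4,5]^M,\qquad z_{c^\dagger}=\ell_{c^\dagger}\cdot u.
\]
Start at $X_0=a$. From $c$, move to $c^\dagger$ with probability $\epsilon_c=1/(1+4\sum_{c'}\mu_{cc'})$, and to the neighbor $c'$ with probability $4\epsilon_c\mu_{cc'}$. The absorption time has geometric tails. The mean decrease of the loss vector at $c$ is
\[
\kappa_c=\ell_c-\E[\ell_{X_{t+1}}\mid X_t=c]=4\epsilon_c\Big(\ell_{j(c)}-\ell_c-\sum_{c'}\mu_{cc'}(\ell_{c'}-\ell_c)\Big)\ge0,
\]
so Lemma~\ref{lem:chain} applies. Put $\kappa_v=0$ at absorbing states.

Since $b$ is a best response to $\nu_{s+h/n}$, we have $(\ell_b-\ell_a)\cdot\nu_s\le hW/n$. Since $a$ is a best response to $\nu_s$, it follows that $\ell_{c^\dagger}\cdot\nu_s\ge\ell_a\cdot\nu_s-4hW/n$ for every $c$. Using $h|u|\le\nu_s$, we get
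\begin{equation}\label{eq:slack}
\E\sum_t\kappa_{X_t}\cdot|u|\le\frac1h\,(\ell_a-\E\ell_{X_\infty})\cdot\nu_s\le\frac{4W}n.
\end{equation}

Let $p_*=\min\{p_a,p_b\}$. The function $v\mapsto\lambda+\gamma(\ell_v\cdot\nu-\min_{k\in[N]}\ell_k\cdot\nu)$ equals $1/p_c$ at $c$, and equals $5/p_c-4/p_{j(c)}\ge-4/p_*$ at $c^\dagger$. After adding $4/p_*$, it is a nonnegative supermartingale along the walk, with initial value at most $5/p_*$. Therefore
\begin{equation}\label{eq:visit}
\pi_c\le5p_c/p_*.
\end{equation}

\medskip\noindent\emph{Step 2: the walk crosses the level.}
An ordered pair $e=(c,c')$ of neighbors is a \emph{crossing} if $\tau$ lies between $z_c$ and $z_{c'}$. Its \emph{length} is $|e|=|z_c-z_{c'}|$. Let $F=\sum_ef_e|e|$, summed over crossings.

Every $c^\dagger$ is on the same side of $\tau$ as $c$, and $|z_{c^\dagger}-\tau|\ge4W/3$. Since $|z_a-\tau|\le2W/3$, the quantity $|z_{X_t}-\tau|$ grows by at least $2W/3$ in total. A step from $c$ to $v$ changes it by $\operatorname{sign}(z_c-\tau)(z_v-z_c)$, plus at most twice the length of the step if the step is a crossing. The first term has conditional mean at most $\kappa_c\cdot|u|$. By \eqref{eq:slack}, $2W/3\le4W/n+2F$. Since $n\ge24$,
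\begin{equation}\label{eq:flux}
F\ge W/4.
\end{equation}

\medskip\noindent\emph{Step 3: crossings with very weak or very strong signals.}
For $e=(c,c')$ put $D_e=\max\{D_c,D_{c'}\}$ and $\omega_e=\max\{\omega_c,\omega_{c'}\}$. Lemma~\ref{lem:edge} gives $|e|\le2\|\ell_c-\ell_{c'}\|_\infty D_e$. By Lemma~\ref{lem:chain}(a),
\[
f_e|e|\le10D_e\min\{\pi_c,\pi_{c'}\}.
\]
The crossings with $D_e<W/(160N^2)$ therefore contribute at most $W/16$ to $F$. Charge each crossing with $D_e>N^2W$ to an endpoint $c$ with $D_c=D_e$. Each action is charged at most $2N$ times, and a charged action satisfies $ND_c\le D_c^2/(NW)\le\omega_c$. These crossings contribute at most $20\sum_c\pi_c\omega_c$.

Each remaining crossing satisfies
\begin{equation}\label{eq:ranges}
\frac W{24N}\le|e|\le2N^2W,\qquad\frac W{160^2N^5}\le\omega_e\le24N^5W,\qquad\frac{D_e^2}{|e|}\le\omega_e.
\end{equation}
The last inequality holds because $|e|\ge|z_c-\tau|$ for both endpoints $c$. Put $e$ in class $k\in\mathbb Z$ if $2^{k-1}<\omega_e\le2^k$. At most $C\log N$ classes are nonempty, where $C$ does not depend on $C_0$.

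\medskip\noindent\emph{Step 4: splitting a class.}
Fix a class $k$ and let $U=\{c:\omega_c>2^{k-1}\}$. Every crossing in the class has an endpoint in $U$. For the walk started at $v$, let $\tilde\ell_v$ be the expected loss vector at the first time $t\ge0$ at which it is in $U\cup\partial$. Then $\ell_v-\tilde\ell_v\ge0$ is the expected sum of the vectors $\kappa_{X_t}$ before that time. Define
\[
\beta_v=(\ell_v-\tilde\ell_v)\cdot|u|,\qquad\alpha_{(v,v')}=\|\tilde\ell_v-\tilde\ell_{v'}\|_\infty.
\]
Note that $\beta$ vanishes on $U\cup\partial$. For $e=(c,c')$ we have $|\ell_c-\ell_{c'}|\le\alpha_e+(\ell_c-\tilde\ell_c)+(\ell_{c'}-\tilde\ell_{c'})$, so Lemma~\ref{lem:edge} gives
\[
|e|\le2\alpha_eD_e+\beta_c+\beta_{c'}.
\]
Say that a crossing of the class is of the \emph{first kind} if $|e|\le4\alpha_eD_e$. In that case \eqref{eq:ranges} gives
\begin{equation}\label{eq:first}
|e|\le16\alpha_e^2D_e^2/|e|\le16\cdot2^k\alpha_e^2.
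\end{equation}
Otherwise it is of the \emph{second kind}. Then exactly one endpoint $v$ lies outside $U$, and $|e|\le2\beta_v$.

\medskip\noindent\emph{Step 5: crossings of the first kind.}
Let $t_r$ be as in Lemma~\ref{lem:chain}(b), and put
\[
J_r=\|\ell_{X_{t_{r+1}}}-\ell_{X_{t_r}}\|_\infty,\qquad J_r^*=\max_{t_r\le t\le t_{r+1}}\|\tilde\ell_{X_t}-\ell_{X_{t_r}}\|_\infty.
\]
The term $t=t_r$ in the maximum is zero. For $t_r<t\le t_{r+1}$, the vector $\tilde\ell_{X_t}$ is the conditional expectation of $\ell_{X_{t_{r+1}}}$ given the walk up to time $t$. By Jensen's inequality, $J_r^*$ is at most the maximum of the martingale of conditional expectations of $J_r$. Doob's inequality gives $\E(J_r^*)^2\le4\E J_r^2$.

A step with an endpoint in $U$ is either the first or last step of some interval $[t_r,t_{r+1}]$, or the step on which the walk first enters $U$. The first and last steps of $[t_r,t_{r+1}]$ have $\alpha\le J_r^*$ and $\alpha\le2J_r^*$, respectively. The first entrance has $\alpha\le5$ and occurs with probability at most $\sum_{c\in U}\pi_c$. By Lemma~\ref{lem:chain}(b), the expected sum of $\alpha^2$ over all these steps is at most $(5\cdot4\cdot50+25)\sum_{c\in U}\pi_c$.

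We now use \eqref{eq:first} and sum over the classes. Crossings of the first kind contribute to $F$ at most
\[
C\sum_k2^k\sum_{c:\,\omega_c>2^{k-1}}\pi_c\le4C\sum_c\pi_c\omega_c.
\]

\medskip\noindent\emph{Step 6: crossings of the second kind.}
Fix the class again. An \emph{excursion} is a maximal time interval spent in $[N]\setminus U$. A step of the second kind enters or leaves an excursion, so each excursion accounts for at most two such steps. Let $\zeta$ be the largest of their lengths, or zero if there is none.

Condition on the walk up to the start of an excursion, at a state $v$. Until the excursion ends, $\beta_{X_t}$ is a nonnegative supermartingale, and $\zeta$ is at most twice its maximum. Thus $\zeta\ge\xi$ has conditional probability at most $2\beta_v/\xi$ for every $\xi>0$. By \eqref{eq:ranges}, $\zeta$ is zero or lies in $[W/(24N),2N^2W]$. Integrating the tail bound shows that its conditional mean is at most $2\beta_v(1+\log(48N^3))$.

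The number $\beta_v$ is the conditional mean of the sum of $\kappa_{X_t}\cdot|u|$ over the excursion, and different excursions are disjoint. By \eqref{eq:slack}, the crossings of the second kind in one class contribute at most $16(1+\log(48N^3))W/n$ to $F$. There are at most $C\log N$ classes, so we can fix $C_0$ to make their total at most $W/16$.

\medskip
Combining \eqref{eq:flux} with Steps 3, 5 and 6 gives $W/4\le W/8+C\sum_c\pi_c\omega_c$. The lemma follows from \eqref{eq:visit}.
\end{proof}

\subsection{Comparing distant actions}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
For $0<s<1$, let $a(s)$ be the best response to $\nu_s$ with the smallest index. For all small $s$ this is one action $o$, which is also a best response to $\nu$. Our main task is to bound $G=y_o(\nu')$. Put
\[
Z(s)=z_o-z_{a(s)},\qquad Y(s)=y_{a(s)}(\nu).
\]
For $s<s'$, optimality of $a(s)$ and $a(s')$ gives
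\[
s\,(Z(s')-Z(s))\le Y(s')-Y(s)\le s'\,(Z(s')-Z(s)).
\]
Hence $Z$ and $Y$ are nondecreasing, and both vanish near zero. The function $y_o(\nu_s)=sZ(s)-Y(s)$ is nonnegative, convex and piecewise linear, with subgradient $Z(s)$. Therefore
\begin{equation}\label{eq:G}
G=\int_0^1Z(s)\,ds,\qquad Y(s)\le sZ(s)\le\frac s{1-s}\,G.
\end{equation}

For $k\in\mathbb Z$, let $s_k=2^k/(1+2^k)$ and $W_k=Z(s_k)-Z(s_{k-1})$. We claim that
\begin{equation}\label{eq:scale}
W_k^2\le K\,(\lambda+\gamma Y(s_k)),\qquad\text{where }K=Cm^2E\log^3N.
\end{equation}
Assume $W_k>0$ and let $h=s_k-s_{k-1}$. The distributions $\nu_{s_{k-1}}$ and $\nu_{s_k}$ are within a factor of two of each other in every coordinate. Their difference is $hu$, so $h|u|\le\nu_s$ for all $s\in[s_{k-1},s_k]$.

Cut $[s_{k-1},s_k]$ into $n$ equal parts. The values of $z_{a(s)}$ at the cut points define $n$ consecutive intervals of total length $W_k$. Keep those of length at least $W_k/(2n)$. Their middle thirds have total length at least $W_k/6$. Remove from these middle thirds all points within $W_k/(24N)$ of some $z_c$. The remaining set $\mathcal T$ has measure between $W_k/12$ and $W_k$. Since $Y$ is nondecreasing, the best responses at the cut points have probability at least $p_{a(s_k)}$. So for each $\tau\in\mathcal T$, Lemma~\ref{lem:threshold} gives
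\[
\frac{W_k}{2n}\,p_{a(s_k)}\le C\sum_cp_cD_c^2\Big(\frac1{|z_c-\tau|}+\frac{2n}{NW_k}\Big).
\]
The integral of the expression in parentheses over $\mathcal T$ is at most $2\log(24N)+1+2n/N\le C\log N$. Hence $W_k^2\,p_{a(s_k)}\le Cn\,m^2E\log N$, which is \eqref{eq:scale}.

Next we add up the scales. By \eqref{eq:G} and monotonicity of $Z$,
\[
G\le\sum_k(s_k-s_{k-1})Z(s_k)=\sum_k(1-s_{k-1})W_k.
\]
The indices with $\gamma Y(s_k)\le\lambda$ form an initial segment of $\mathbb Z$. For each of them \eqref{eq:path} gives $Z(s_k)\le4m\lambda\sqrt E$, so together they contribute at most $4m\lambda\sqrt E$ to the last sum. For every other index, \eqref{eq:scale} and \eqref{eq:G} give $W_k^2\le2^{k+1}K\gamma G$. Since
\[
\sum_k(1-s_{k-1})2^{(k+1)/2}=2\sum_l\frac{2^{l/2}}{1+2^l}\le2\sum_l2^{-|l|/2}<12,
\]
we obtain $G\le4m\lambda\sqrt E+12\sqrt{K\gamma G}$. It follows that
\[
G\le8m\lambda\sqrt E+144K\gamma.
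\]

Finally, for any pair $(i,j)$ we have $(\ell_i-\ell_j)\cdot\nu'\le y_i(\nu)+(z_i-z_o)+G$. Multiply by $p_i$, and use $p_iy_i(\nu)\le1/\gamma$, $p_i\lambda\le1$ and \eqref{eq:path}:
\[
p_i(\ell_i-\ell_j)\cdot\nu'\le\frac1\gamma+10m\sqrt E+144K\gamma\le\frac2\gamma+\gamma\,(25m^2E+144K).
\]
This is \eqref{eq:comp} with $\Gamma=Cm(\log N)^{3/2}$. For large $C$ we also have $\|\ell_i-\ell_j\|_\infty\le1\le4\Gamma$.
\end{proof}

\section{Method}\label{sec:method}

Fix a set $\Phi$ of pairs, a comparison constant $\Gamma$ for it, and a learning rate $\eta>0$. The algorithm keeps a weight $w_{ij}$ for each pair, as in \cite{SL05}, and uses the multiplicative update of \cite{CMS07}. As in \cite{LS20,FRSS22}, it chooses its sampling distribution and its estimators together by solving a convex program.

A \emph{plan} consists of a distribution $p\in\Delta_N$ and vectors $\theta^{ij}_c\in[-1/2,1/2]^{m_c}$ for $(i,j)\in\Phi$ and $c\in[N]$. If action $c$ is played and its $\sigma$th signal is seen, then $\theta_c^{ij}(\sigma)$ serves as an estimate of $\eta$ times the increment of $R_T(i,j)$. Write
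\[
B^{ij}(\nu)=\sum_cp_c\,\theta_c^{ij}\cdot S_c\nu,\qquad V^{ij}=\sum_cp_c\|\theta_c^{ij}\|_\infty^2
\]
for the mean of this estimate under $\nu$ and a bound on its second moment. We ask for two properties:
\begin{align}
\eta p_i(L_{i,x}-L_{j,x})&\le B^{ij}(\be_x)-4V^{ij}+128\eta^2\Gamma^2&&\text{for all }(i,j)\in\Phi,\ x\in[M],\label{eq:cover}\\
\sum_{(i,j)\in\Phi}w_{ij}B^{ij}(\be_x)&\le0&&\text{for all }x\in[M].\label{eq:balance}
\end{align}
The first says that no pair's regret is underestimated by much. The second says that the total weight cannot grow on average. It takes the place of the flow condition in \cite{FR12}.

\begin{algorithm}[ht]
\caption{Weights on pairs}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\Phi$, $\Gamma$, $\eta$. Set $w^1_{ij}=1$ for all $(i,j)\in\Phi$
\FOR{$t=1,\dots,T$}
\STATE Find a plan $(p,\theta)$ satisfying \eqref{eq:cover} and \eqref{eq:balance} with $w=w^t$
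\STATE Draw $I_t$ from $p$, play it, and observe $S_{I_t}\be_{x_t}$
\STATE For all $(i,j)\in\Phi$, set $\hat r_t^{ij}=\theta^{ij}_{I_t}\cdot S_{I_t}\be_{x_t}$ and $w^{t+1}_{ij}=w^t_{ij}(1+\hat r^{ij}_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Consider a non-degenerate locally observable game with losses in $[0,1]$. Let $\delta\in(0,1)$ and $\Lambda=\log(2N^2/\delta)$. For each of the following bounds there are inputs with which Algorithm~\ref{alg} satisfies it against every opponent, both in expectation and with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The internal regret is at most $Cm(\log N)^{3/2}\sqrt{T\Lambda}$, for an absolute constant $C$.
\item[(b)] The internal regret is at most $\max\{10,40\bar v\sqrt N\}\sqrt{T\Lambda}$.
\item[(c)] The local internal regret is at most $20\bar v\sqrt{T\Lambda}$.
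\end{enumerate}
\end{theorem}

Part (a) is our main result. Part (b) is useful when $\bar v$ is much smaller than $m$, and part (c) is directly comparable with \eqref{eq:FR}. Unlike in \eqref{eq:FR}, the maximum over pairs is inside the expectation. The next theorem shows that (a) and (c) are tight up to logarithmic factors.

\begin{theorem}\label{thm:lower}
For all $N\ge2$ and $m\ge3$ there is a non-degenerate locally observable game, with $N$ actions, at most $m$ signals per action and losses in $[0,1]$, with the following property. For every $T$ and every algorithm, some i.i.d.\ opponent forces expected local internal regret at least $\frac1{128}\min\{(m-1)\sqrt T,\,T/N\}$.
\end{theorem}

Cycling through the actions gives internal regret at most $\lceil T/N\rceil$. Together with the two theorems, taking $\delta=1/2$, this gives the following.

\begin{corollary}
Let $m\ge3$ and $T\ge N\ge2$. Among non-degenerate locally observable games with $N$ actions, at most $m$ signals per action and losses in $[0,1]$, the worst-case minimax expected internal regret lies between
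\[
C^{-1}\min\{m\sqrt T,\,T/N\}\qquad\text{and}\qquad C\min\{m\sqrt T\log^2N,\,T/N\}.
\]
\end{corollary}

\subsection{Estimating loss differences}

We first check that the algorithm can always find a plan.

\begin{lemma}\label{lem:plan}
If $\Gamma$ is a comparison constant for $\Phi$, then for all $\eta>0$ and all nonnegative weights $w$ some plan satisfies \eqref{eq:cover} and \eqref{eq:balance}.
\end{lemma}
\begin{proof}
Fix $\nu\in\Delta_M$. We begin by constructing a plan that satisfies \eqref{eq:cover} and has $B^{ij}(\nu)=0$ for all pairs. Take $p$ from \eqref{eq:igw} with $\gamma=1/(64\eta\Gamma^2)$, and fix $(i,j)\in\Phi$. By \eqref{eq:comp}, for every $\nu'$,
\[
\eta p_i(\ell_i-\ell_j)\cdot\nu'\le128\eta^2\Gamma^2+\En_p(\nu'-\nu)/64.
\]
Let $\Theta$ be the compact convex set of families $(\theta_c)_{c\in[N]}$ with $\|\theta_c\|_\infty\le1/2$ and $\theta_c\cdot S_c\nu=0$. Given $\nu'$, put $d_c=\|S_c(\nu'-\nu)\|_1\le2$. Let $\theta_c$ be the vector $(d_c/32)\operatorname{sign}(S_c(\nu'-\nu))$ minus its mean under $S_c\nu$. Then $\|\theta_c\|_\infty\le d_c/16$ and $\theta_c\cdot S_c\nu'=d_c^2/32$. So this family belongs to $\Theta$ and satisfies
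\[
\sum_cp_c\big(\theta_c\cdot S_c\nu'-4\|\theta_c\|_\infty^2\big)+128\eta^2\Gamma^2-\eta p_i(\ell_i-\ell_j)\cdot\nu'\ge0.
\]
The left side is continuous, concave in $\theta$ and affine in $\nu'$. By the minimax theorem, a single $\theta^{ij}\in\Theta$ makes it nonnegative for all $\nu'$. Doing this for every pair gives the desired plan.

Now describe plans by the variables $p$ and $\varphi_c^{ij}=p_c\theta_c^{ij}$, subject to $\|\varphi_c^{ij}\|_\infty\le p_c/2$. In these variables $B^{ij}(\nu)$ is linear, and $V^{ij}=\sum_c\|\varphi_c^{ij}\|_\infty^2/p_c$ is convex and continuous, with $0/0=0$. The plans satisfying \eqref{eq:cover} thus form a compact convex set. For each $\nu$, this set contains a plan with $\sum w_{ij}B^{ij}(\nu)=0$. A second use of the minimax theorem gives one plan in the set with $\sum w_{ij}B^{ij}(\nu)\le0$ for all $\nu$.
\end{proof}

The proof also shows that line 3 of the algorithm is a convex feasibility problem of size polynomial in $N$ and $M$. We assume that it is solved exactly.

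\subsection{Regret Analysis}

\begin{lemma}\label{lem:regret}
Let $\Gamma$ be a comparison constant for $\Phi$, and let $\eta=\sqrt{\Lambda/T}/(10\Gamma)$. Then Algorithm~\ref{alg} satisfies
\[
\max_{(i,j)\in\Phi}R_T(i,j)\le40\,\Gamma\sqrt{T\Lambda}
\]
in expectation and with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The left side is at most $4\Gamma T$, so we may assume $\Lambda\le T$. Let $r^{ij}_t=\eta\ind{I_t=i}(L_{i,x_t}-L_{j,x_t})$, so that $|r_t^{ij}|\le4\eta\Gamma\le1/2$. For $|r|,|\hat r|\le1/2$ we have
\[
\frac{e^r}{1+\hat r}\le e^{r-\hat r+\hat r^2}\le1+r-\hat r+4r^2+4\hat r^2.
\]
The first inequality uses $\log(1+\hat r)\ge\hat r-\hat r^2$. The second uses $e^\xi\le1+\xi+\xi^2$ for $\xi\le5/4$, together with $(|r|+\frac32|\hat r|)^2\le4r^2+3\hat r^2$.

Let $\E_t$ denote expectation given the past and $x_t$. For the plan of round $t$ we have $\E_t\hat r_t^{ij}=B^{ij}(\be_{x_t})$ and $\E_t(\hat r_t^{ij})^2\le V^{ij}$. Hence \eqref{eq:cover} and \eqref{eq:balance} give
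\[
\E_t\frac{\exp(r_t^{ij})}{1+\hat r_t^{ij}}\le1+192\eta^2\Gamma^2,\qquad\E_t\sum_\Phi w_{ij}^{t+1}\le\sum_\Phi w^t_{ij}.
\]
Define
\[
P=\sum_\Phi w_{ij}^{T+1},\qquad Q=\sum_\Phi\frac{\exp(\eta R_T(i,j))}{w_{ij}^{T+1}}.
\]
Then $\E P\le N^2$ and $\E Q\le N^2\exp(192\eta^2\Gamma^2T)$, while $\eta\max_\Phi R_T(i,j)\le\log P+\log Q$. By Markov's inequality applied to $P$ and to $Q$, with probability at least $1-\delta$,
\[
\max_\Phi R_T(i,j)\le\frac{2\Lambda}\eta+192\eta\Gamma^2T\le40\,\Gamma\sqrt{T\Lambda}.
\]
Jensen's inequality gives the same bound in expectation.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For (a), apply Lemma~\ref{lem:regret} with the comparison constant of Proposition~\ref{prop:main}. For (b) and (c), apply it with the constants of Lemma~\ref{lem:easy}.
\end{proof}

\subsection{Lower Bound}

Lattimore and Szepesv\'ari \cite{LS19a} showed that external regret can grow linearly with the number of signals. We prove the corresponding statement for local internal regret and any number of actions.

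\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $k=m-2$. The outcomes are $1,\dots,2k$ and $o_3,\dots,o_N$. On an outcome $x\in[2k]$, action 1 has loss $\ind{x\text{ odd}}$ and signal $\lceil x/2\rceil$. Action 2 has loss $1/2$, each action $c\ge3$ has loss $1$, and all of these have signal $\lfloor x/2\rfloor$. The outcome $o_c$ behaves like $x=1$, except that action $c$ has loss $0$ and sees a new symbol.

Each action is the unique best response to some outcome, so the game is non-degenerate. The signal of any action other than 1 determines both $\lfloor x/2\rfloor$ and that action's own loss. The loss of action 1 is $\lceil x/2\rceil-\lfloor x/2\rfloor$. Hence the game is locally observable. By Lemma~\ref{lem:graph}(b), two actions that are the only best responses to some distribution are neighbors. The uniform distributions on $[2k]$ and on $\{1,o_c\}$ thus show that action 2 is a neighbor of every other action.

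Let $\epsilon=\min\{1/(4\sqrt T),1/k\}$, and let the opponent draw outcomes independently from one of
\[
\nu_\pm(x)=\frac{1\pm\epsilon(-1)^{x+1}\min\{x,2k+1-x\}}{2k},\qquad x\in[2k].
\]
Then $\ell_1\cdot\nu_\pm=1/2\pm g$, where $g=\epsilon(k+1)/4$. On $[2k]$, each signal corresponds to two consecutive outcomes or to one of the endpoints $1$ and $2k$. Its probability under $\nu_\pm$ is therefore between $1-\epsilon$ and $1+\epsilon$ times its probability under the uniform distribution. For any action, the relative entropy between the two signal laws is at most their $\chi^2$-divergence, which is at most $4\epsilon^2/(1-\epsilon)\le8\epsilon^2$. By the chain rule and Pinsker's inequality, the two laws of the player's history are within total variation $1/2$.

Let $T_c$ be the number of plays of $c$, and let $R$ be the larger of the two expected local internal regrets. The pairs $(1,2)$, $(2,1)$ and $(c,2)$ give
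\[
\E_+T_1\le R/g,\qquad\E_-T_2\le R/g,\qquad\E_-T_c\le2R\quad(c\ge3).
\]
Also $\E_-T_1\le\E_+T_1+T/2$. Summing over the actions gives $T\le T/2+2R/g+2NR$, so $R\ge\frac T8\min\{g,1/N\}$. The theorem follows because $g\ge\min\{(m-1)/(16\sqrt T),1/4\}$.
\end{proof}

\section{Random Signals}

Foster and Rakhlin \cite{FR12} also allow each entry of $H$ to be a distribution from which the signal is drawn. Then $S_i$ is replaced by a column-stochastic matrix $\Xi_i$, and local observability and $\bar v$ are defined through these matrices.

Parts (b) and (c) of Theorem~\ref{thm:main} hold unchanged in this model. Lemma~\ref{lem:graph} concerns only the losses. Lemmas~\ref{lem:easy} and~\ref{lem:plan} use the signals only through local observability and the fact that $\Xi_c\nu$ is a probability vector. In the algorithm, let $\hat r_t^{ij}$ be the entry of $\theta^{ij}_{I_t}$ at the observed signal. Its conditional mean is still $B^{ij}(\be_{x_t})$ and its second moment is still at most $V^{ij}$, which is all that Lemma~\ref{lem:regret} needs.

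The proof of part (a) does not carry over, because Lemma~\ref{lem:edge} requires each coordinate of a loss difference to be the difference of two estimator entries. We do not know whether the factor $\sqrt N$ in part (b) can be replaced by a power of $\log N$.

\end{document}
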